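# Static mode-independent stabilization over a fixed Gilbert channel with memory is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant whose control packets cross a finite-state Markov channel is a Markov jump linear system. When the state feedback gain may depend on the channel state of the previous time step, mean square stabilizability reduces to a linear matrix inequality. We show what happens without that observation. Fix any Gilbert channel with memory that has rational data, positive transition probabilities, and a bad state that loses some but not all packets. Deciding whether a given multi-input plant is stabilized by some constant gain is strongly NP-hard. So is the same question for gains scheduled on the channel state with any fixed delay of two or more steps. Moreover, the stabilizing constant gains can form a number of connected components that is exponential in the number of inputs. The results on constant gains extend to every rational ergodic channel with a nonsingular transition matrix and delivery probabilities in $(0,1)$, unless its losses are independent.

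## I. INTRODUCTION

Wireless links lose control packets in bursts, and a controller can respond by adapting its gain to the measured state of the link. That requires a measurement to be returned within every sampling period. A designer would therefore like to know whether an older measurement, or none at all, is enough.

For Bernoulli losses, stabilizability is decided by a modified Riccati equation or a linear matrix inequality (LMI) [2]. A Riccati theory also exists when the loss indicator is itself a Markov chain [3]. General finite-state channels lead to Markov jump linear systems (MJLSs, [4]) whose mode is observed one step late [5]. Zacchia Lun and D'Innocenzo [1] characterized stabilizability in that setting. They also singled out *strong* stabilizability, which we take to mean stabilizability by a mode-independent gain. The mode-dependent theory has since been extended to output feedback [6] and dropout compensation [7]. For MJLSs without mode observation, the usual tools remain sufficient LMIs and iterative methods [8], [9].

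NP-hardness is known for stabilization with bounded gains and for simultaneous output feedback [10], and for finite controllers of partially observed decision processes [11]. It was recently proved for unconstrained static output feedback [12], [13]. Those reductions choose constraints on the controller or restrict what it measures. Here the gain is unconstrained, the whole plant state is measured, there is a single pair $(A,B)$, and the channel is fixed in advance. We know of no earlier hardness result for this problem.

Our contribution is to show that the one time-step delay in [1] marks a limit of tractability. For every Gilbert channel with memory, as defined in Section II, stabilizability by linear static state feedback becomes strongly NP-hard when the observation is removed or delayed further. For constant gains we classify all two-state channels that are regular in the sense of Definition 1. We also classify all regular channels with a nonsingular transition matrix and positive delivery probabilities. In the hard cases the stabilizing gains can have exponentially many components, a phenomenon found for decentralized gains in [14]. Our plants have a growing number of inputs, and the hardness gap is inverse polynomial. Single-input plants and constant-factor approximation are not addressed.

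**Notation and preliminaries.** All matrices are real, and an apostrophe denotes transposition. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for random $X$. The letters $C$ and $\kappa$ stand for large and small positive constants, whose values may change between occurrences.

## II. COMMUNICATION CHANNEL MODEL

The channel state $\theta_k\in\{1,\dots,N\}$ is a Markov chain with transition probability matrix $P=[p_{ij}]$. Given the states, the delivery indicators $\nu_k\in\{0,1\}$ are independent, and $\nu_k=1$ with probability $\hat\nu_{\theta_k}$.

**Definition 1.** A channel is *regular* if its data are rational, its chain is irreducible and aperiodic, and $0<\sum_jp_{ij}\hat\nu_j<1$ for every $i$.

Thus the outcome of the next transmission is never certain. We consider only regular channels, run for $k\in\mathbb Z$ in their stationary distribution $\mathbf p$. Let $\mathcal F_k$ be generated by the channel before time $k$, the initial plant state, and any noise independent of the channel. There are $\kappa,\tau\in(0,1)$ such that

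$$\Pr(\nu_{k_1}=h_1,\dots,\nu_{k_s}=h_s\mid\mathcal F_k)\ge\kappa^s\qquad(k\le k_1<\dots<k_s),\tag{1}$$

$$|\mathbb E(\phi\mid\mathcal F_k)-\mathbb E\phi|\le C\tau^s,\tag{2}$$

where $\phi$ is any function of the channel from time $k+s$ onwards with $|\phi|\le1$.

**Gilbert channels.** By a *Gilbert channel* we mean a rational channel with $N=2$, all $p_{ij}>0$, $\hat\nu_1=1$ and $0<\hat\nu_2<1$. This is the form of the WirelessHART abstraction in [1]. Such a channel is regular. It has *memory* if $\det P\ne0$.

**Memory across deliveries.** For an integer $r\ge1$ and a finite set $F$ of positive integers, let

$$G=\prod_{t=-r-1}^{-2}(1-\nu_t),\qquad H=\prod_{t\in F}(1-\nu_t).$$

For $h\in\{0,1\}$, let

$$\pi_h=\Pr(G=1,\nu_{-1}=h,\nu_0=1),\qquad g_h=\mathbb E(H\mid G=1,\nu_{-1}=h,\nu_0=1).$$

**Definition 2.** A regular channel has *memory across deliveries* if $g_0\neq g_1$ for some $r$ and $F$.

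**Proposition 1.** Consider a regular channel with $\det P\ne0$ and all $\hat\nu_i>0$. Either $(\nu_k)$ is independent and identically distributed (i.i.d.), or the channel has memory across deliveries. A Gilbert channel with memory satisfies Definition 2 for every choice of $r$.

*Proof:* See Appendix A.

## III. CONTROL SCHEMES

Consider the system

$$x(k+1)=Ax(k)+\nu_kBu(k),\qquad u(k)=K(k)x(k),\tag{3}$$

with $n_x$ states. Its decay rate is

$$\rho=\limsup_{k\to\infty}\big\|(A+\nu_kBK(k))\cdots(A+\nu_1BK(1))\big\|^{2/k}.$$

We denote the infimum of $\rho$ by

- $\rho_{\rm c}$, over constant gains;
- $\rho_1$, over gains $K(k)=K_{\theta_{k-1}}$;
- $\rho_d$, for $d\ge2$, over gains that are fixed functions of $(\theta_t,\nu_t)_{t=k-d}^{k-2}$.

The last class contains the gains $K_{\theta_{k-d}}$ and the constant gains. In each case the closed loop is an MJLS, and it is mean square stable if and only if $\rho<1$ [4, Ch. 3].

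**One time-step delayed observations.** Put $A_i=A+BK_i$. The moments $M_i(k)=\mathbb E(x(k)x(k)'\mathbf 1_{\{\theta_{k-1}=i\}})$ obey

$$M_j(k+1)=\sum_ip_{ij}\big[(1-\hat\nu_j)AM_i(k)A'+\hat\nu_jA_iM_i(k)A_i'\big],\tag{4}$$

and $\rho$ is the spectral radius of this map. The standard Lyapunov criterion says that $\rho<1$ if and only if there are $X_i\succ0$ with

$$X_i\succ\sum_jp_{ij}\big[(1-\hat\nu_j)A'X_jA+\hat\nu_jA_i'X_jA_i\big].\tag{5}$$

Multiplying on both sides by $Y_i=X_i^{-1}$ and taking Schur complements turns (5) into an LMI in $Y_i$ and $K_iY_i$. Hence $\rho_1<1$ is an LMI condition.

**Mode-independent control.** In two cases $\rho_{\rm c}<1$ is also an LMI condition. If the losses are i.i.d., one uses (5) for the equivalent one-state channel. If only one state $j$ has $\hat\nu_j>0$, a single $K$ minimizes $(A+BK)'X_j(A+BK)$ in the semidefinite order and can replace every $K_i$ in (5).

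**Remark 1.** Theorem 3 of [1] proposes the solution $X$ of the Bernoulli Riccati equation as a mode-independent solution of the coupled Riccati equations. Substitution shows that this requires $B'XA=0$, or else that $\sum_jp_{ij}\hat\nu_j$ be independent of $i$. It therefore gives no general test for $\rho_{\rm c}<1$.

## IV. STABILIZABILITY ANALYSIS

Fix a regular channel with memory across deliveries, together with $r$ and $F$ as in Definition 2. Put $f=\max F$ and define the positive rational constants

$$\omega_0=\mathbb E(G(1-\nu_0)),\quad\omega_1=\mathbb E(GH),\quad\vartheta=\frac{\mathbb E(GH\nu_0)}{\omega_1},\quad\gamma=\mathbb E\big(GH(\vartheta-\nu_0)^2\big),$$

$$\bar g=\frac{\pi_0g_0+\pi_1g_1}{\pi_0+\pi_1},\qquad\alpha=(\pi_0+\pi_1)\bar g^2,\qquad\beta=\sum_h\pi_h(g_h-\bar g)^2.$$

Our plants consist of $n+1$ cyclic delay lines, called *rings*, and one scalar *register*. One ring, the *lender*, is stabilizable with a small margin. The other $n$, the *borrowers*, narrowly fail to be stabilizable by their own inputs, so the lender's inputs must help them. That help is cheaper when it is adapted to the outcome of the previous transmission. A constant gain can make this adaptation through the register, but only along one direction $\ell$ of the lender's input space. Choosing $\ell$ will be the hard problem.

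**Parameters.** Let $\delta=n^{-Q}$, where $Q$ is a large fixed integer. Take $c_1,\dots,c_n\in\mathbb R^n$ and $\mu_1,\dots,\mu_n,\lambda$ with

$$\tfrac1{2n}\le|c_b|^2\le2,\qquad\mu_b,\lambda\in[n^{-2},n^2].\tag{6}$$

**States and inputs.** There are $2n$ *segments* $\sigma=1,\dots,2n$. Segment $\sigma$ has *cells* $(\sigma,t)$ for $-n-\sigma\le t\le f+1$, and each cell $j$ holds a scalar state $x_j$.

For $t\le f$, the successor $j^+$ of $j=(\sigma,t)$ is $(\sigma,t+1)$. The successor of $(\sigma,f+1)$ is the first cell of segment $\sigma^+$, where:

- $b^+=b$ for $b\le n$, which gives the $n$ borrowers;
- $\sigma\mapsto\sigma^+$ permutes $n+1,\dots,2n$ cyclically, which gives the lender.

The index $b$ always ranges over borrowers. The following cells are *gates*, each with its own input $u_j$:

- $(\sigma,t)$ for every $\sigma$ and $-r-1\le t\le-2$;
- $(b,t)$ for $t\in F$;
- $(\sigma,0)$ for $\sigma>n$.

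Collect the states and inputs of the last group in $z,u^z\in\mathbb R^n$. The register $m$ has its own input $u_m$. The dynamics are $m(k+1)=\nu_ku_m(k)$ and

$$x_{j^+}(k+1)=\begin{cases}x_j(k)+\nu_ku_j(k),&j\text{ a gate},\\ x_j(k)+c_b'\big(\nu_ku^z(k)+\vartheta z(k)\big),&j=(b,0),\\ a_\sigma x_j(k),&j=(\sigma,f+1),\\ x_j(k),&\text{otherwise}.\end{cases}\tag{7}$$

The $a_\sigma$ are any positive numbers with

$$|a_b^{-2}-(\omega_1-\delta\mu_b)|\le\delta^{3/2},\qquad|a_\sigma^{-2}-(\omega_0+\delta\lambda/n)|\le\delta^{3/2}\quad(\sigma>n).\tag{8}$$

This is a system (3) with $O(n^2)$ states and $O(n)$ inputs. The pair $(A,B)$ is controllable. Indeed, $A$ is invertible on the cells, the lossless feedback $u_j=-x_j$ makes their dynamics nilpotent, and the register has its own input.

For a unit vector $\ell\in\mathbb R^n$, define

$$D_b(\ell)=\alpha|c_b|^2+\beta(c_b'\ell)^2,\qquad\Phi(\ell)=\sum_b\frac{\gamma\mu_b|c_b|^2}{D_b(\ell)}.$$

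The next two propositions hold once $Q$, and then $n$, are large enough in terms of the channel, $r$ and $F$.

**Proposition 2.** Suppose that a constant gain stabilizes (7). Let $\tilde\ell\in\mathbb R^n$ be its block from $m$ to $u^z$. Then $\Phi(\ell)\le\lambda+n^{-3}$ for every unit vector $\ell$ with $\tilde\ell=|\tilde\ell|\ell$. If the channel is a Gilbert channel and $2\le d\le r$, then $\rho_d<1$ also implies $\Phi(\ell)\le\lambda+n^{-3}$ for some unit vector $\ell$.

*Proof:* See Appendices B and C.

**Proposition 3.** If $\Phi(\ell)\le\lambda-n^{-3}$ for some unit vector $\ell$, then $\rho_{\rm c}<1$. If $\sum_b\gamma\mu_b/(\alpha+\beta)\le\lambda-n^{-3}$, then $\rho_1<1$.

*Proof:* See Appendices B and D.

**Theorem 1.** Fix a regular channel with memory across deliveries. There is a constant $C$ such that, with $\epsilon=n_x^{-C}$, it is NP-hard to distinguish rational pairs $(A,B)$ with $\rho_{\rm c}<1-\epsilon$ from those with $\rho_{\rm c}>1+\epsilon$. This holds even when $(A,B)$ is controllable, $\rho_1<1-\epsilon$, and all numerators and denominators are bounded by a polynomial in $n_x$. In particular, deciding strong mean square stabilizability over this channel is strongly NP-hard.

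*Proof:* See Appendix E.

**Theorem 2.** Fix a Gilbert channel with memory and an integer $d\ge2$. Theorem 1 holds with $\rho_{\rm c}>1+\epsilon$ strengthened to $\rho_d>1+\epsilon$. In particular, deciding whether some feedback $u(k)=K_{\theta_{k-d}}x(k)$ is mean square stabilizing is strongly NP-hard.

*Proof:* See Appendix E.

**Theorem 3.** Fix a regular channel with memory across deliveries. For every large $n$ there is a controllable plant with $O(n^2)$ states and $O(n)$ inputs whose stabilizing constant gains form at least $2^n$ connected components.

*Proof:* See Appendix F.

A continuous image of a convex set is connected; see [15] for this kind of obstruction. So, with no complexity assumption, a continuous parametrization of all these gains needs at least $2^n$ convex pieces. For one time-step delayed gains, (5) needs only one.

**Corollary 1.** Consider a regular channel.

1. Suppose that $\det P\ne0$ and all $\hat\nu_i>0$. Strong stabilizability is an LMI condition if the losses are i.i.d., and is strongly NP-hard otherwise.
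2. Suppose that $N=2$. Strong stabilizability is an LMI condition if $\hat\nu_1\hat\nu_2(\hat\nu_1-\hat\nu_2)\det P=0$, and is strongly NP-hard otherwise.

*Proof:* See Appendix F.

## V. NUMERICAL EXAMPLE

Take the Gilbert channel with $p_{11}=p_{22}=3/4$ and $\hat\nu_2=1/2$, and let $r=1$ and $F=\{1\}$. Then

$$\pi_0=\tfrac{15}{256},\qquad\pi_1=\tfrac{29}{256},\qquad g_0=\tfrac{11}{40},\qquad g_1=\tfrac{51}{232}.$$

After the outcomes (lost, lost, delivered), the next packet is lost with probability $0.275$. After (lost, delivered, delivered), that probability is about $0.220$. This difference is all that the construction needs. The other constants are

$$\omega_0=\tfrac5{64},\quad\omega_1=\tfrac9{128},\quad\vartheta=\tfrac7{12},\quad\gamma=\tfrac{35}{2048},\quad\alpha=\tfrac{441}{45056},\quad\beta=\tfrac3{25520}.$$

If the $c_b$ are the coordinate vectors and the $\mu_b$ are equal, $\Phi(\ell)$ is proportional to $\sum_b(1+\tfrac{256}{21315}\ell_b^2)^{-1}$. By strict convexity in the variables $\ell_b^2$, its minimizers on the unit sphere are the $2^n$ vectors with entries $\pm n^{-1/2}$. They give rise to the components in Theorem 3.

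## APPENDIX

### A. Proof of Proposition 1

Let $P_1=[p_{ij}\hat\nu_j]$ and $P_0=P-P_1$. A word $w$ of outcomes has probability $\mathbf pP_w\mathbf 1>0$, where $P_w=P_{w_1}\cdots P_{w_s}$ and $\mathbf 1$ is the all-ones vector. Let $U$ be the span of all the vectors $P_w\mathbf 1$, including $\mathbf 1$. It is invariant under $P_0$ and $P_1$, and $P_1U=U$ because $P_1$ is invertible.

For row vectors, write $\xi\sim\tilde\xi$ if their restrictions to $U$ are positive multiples of each other. Right multiplication by $P_0$ or $P_1$ preserves this relation, and a right factor $P_1$ can be cancelled.

Suppose that Definition 2 fails, and put $\xi_r=\mathbf pP_0^r$. The products $H$ span all functions of finitely many future outcomes. Hence $\xi_rP_1P_1\sim\xi_rP_0P_1$ for every $r\ge1$, and so $\xi_rP_1\sim\xi_{r+1}$. By induction, $\xi_1P_w\sim\xi_{s+1}$ for every word $w$ of length $s$.

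Thus, given $\nu_0=0$, the law of $\nu_{s+1}$ does not depend on $\nu_1,\dots,\nu_s$. The future outcomes are therefore conditionally independent. By (2), the conditional law of a block shifted to infinity converges to its stationary law. So $(\nu_k)$ is i.i.d.

For $N=2$, the second eigenvalue of $P$ is $\det P$, and

$$\operatorname{Cov}(\nu_0,\nu_1)=\mathbf p_1\mathbf p_2(\hat\nu_1-\hat\nu_2)^2\det P.\tag{9}$$

The losses of a Gilbert channel with memory are therefore not i.i.d. For such a channel $\nu_{-2}=0$ determines $\theta_{-2}$, so $g_0$ and $g_1$ do not depend on $r$. ∎

### B. Auxiliary lemmas

From here on, $\mathcal O(X)$ denotes a quantity bounded by $Cn^CX$, where $C$ depends on the channel, $r$ and $F$, but **not on $Q$**. By taking $Q$ large, each $\mathcal O(\sqrt\delta)$ below can be made smaller than any prescribed inverse power of $n$. We then take $n$ so large that terms exponentially small in $n$ are below $\delta^2$.

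We may multiply all states and inputs of a ring by a positive constant. This changes (7) only by replacing the couplings $c_b$ with $\chi_bc_b$, and any $\chi_b>0$ can be obtained.

At every gate put $v_j=u_j+x_j$, so that

$$x_{j^+}(k+1)=(1-\nu_k)x_j(k)+\nu_kv_j(k).$$

Write $v(k)=u^z(k)+z(k)$ and $v=v(0)$. We call a solution *steady* if $x(k)$ and $u(k)$ are $\mathcal F_k$-measurable, and all $\|x_j(k)\|$ and $\|v_j(k)\|$ are finite and independent of $k$. It may start at a sufficiently remote negative time.

Define the nominal multiplier $\varphi_j(k)$ as $1-\nu_k$ at a gate, $\omega_1^{-1/2}$ at the last cell of a borrower, $\omega_0^{-1/2}$ at the last cell of a lender segment, and $1$ elsewhere.

**Lemma 1.** Suppose that a steady solution satisfies, for all cells $j$ in some union of rings and all $k$,

$$\|x_j(k)\|=\mathcal O(1),\qquad\|x_{j^+}(k+1)-\varphi_j(k)x_j(k)\|=\mathcal O(\sqrt\delta).\tag{10}$$

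Then $\mathbb E|x_i(k)x_j(k)|=\mathcal O(\sqrt\delta)$ for any two distinct cells $i,j$ of these rings.

*Proof:* Follow the two cells backwards for $T=12n^2$ steps. The resulting paths never meet, because the successor map is a permutation. Call a time a *mismatch* if exactly one path is at a gate.

The run of non-gates preceding the first gate of segment $\sigma$ has length $n+\sigma-r$ if $\sigma\le n$, and $n+\sigma+f-r$ otherwise. These lengths are distinct, and all other runs have length at most $f+1$. A complete long run therefore identifies its position.

Segments have at most $4n$ cells. So any $12n$ consecutive cells of a path contain a long run together with both of its bounding gates. The two paths must have a mismatch in every such window, and hence at least $n$ mismatches in all.

Let $W_s,\tilde W_s\ge0$ be the products of nominal multipliers along the paths at times $s,\dots,k-1$. Put $V_s=\mathbb E(W_s^2\mid\mathcal F_s)$, and define $\tilde V_s$ likewise. By (2), the squared product over a full segment has conditional mean $1+O(\tau^n)$, given the past at entry. By (1), the conditional mean for part of a segment lies between two positive constants. A path has at most $12n$ full segments and two partial ones. Thus $\kappa\le V_s,\tilde V_s\le C$.

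Let $\varphi,\tilde\varphi$ be the multipliers at time $s$. The Cauchy–Schwarz inequality gives

$$\mathbb E\Big(\varphi\tilde\varphi\sqrt{V_{s+1}\tilde V_{s+1}}\,\Big|\,\mathcal F_s\Big)\le\sqrt{V_s\tilde V_s}.$$

At a mismatch, say with $\varphi=1-\nu_s$ and $\tilde\varphi\ge1$, the integrand vanishes on $\{\nu_s=1\}$. On the right we may then replace $\tilde V_s$ with

$$\tilde V_s-\mathbb E(\nu_s\tilde\varphi^2\tilde V_{s+1}\mid\mathcal F_s)\le(1-\kappa)\tilde V_s.$$

Backward induction yields

$$\mathbb E(W_{k-T}\tilde W_{k-T}\mid\mathcal F_{k-T})\le C(1-\kappa)^{n/2}\le\delta^2.$$

Finally, iterate (10) and use $V_s\le C$. This shows that $x_i(k)$ equals $W_{k-T}$ times the state at the start of its path, up to an error of norm $\mathcal O(\sqrt\delta)$. The same holds for $x_j(k)$ with $\tilde W_{k-T}$. Multiplying the two expressions proves the claim. ∎

We next follow a signal through a segment, so that it occupies cell $(\sigma,t)$ at time $t$. Put

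$$y_\sigma=x_{\sigma,-n}(-n),\qquad e_\sigma=\|y_\sigma\|^2,\qquad o_\sigma=\|x_{\sigma,f+1}\|^2,\qquad e_0=\frac1n\sum_{\sigma>n}e_\sigma.$$

A steady solution satisfies $e_{\sigma^+}=a_\sigma^2o_\sigma$. If all $e_\sigma=\mathcal O(1)$, then (2) gives

$$\mathbb E(\phi\,y_\sigma y_{\tilde\sigma})=\mathbb E(\phi)\,\mathbb E(y_\sigma y_{\tilde\sigma})+\mathcal O(\delta^2)\tag{11}$$

for every function $\phi$ of the channel from time $-r-1$ onwards with $|\phi|\le C$. From (7),

$$\begin{aligned}x_{\sigma,-1}(-1)=x_{\sigma,0}(0)&=Gy_\sigma+\varepsilon_\sigma,\\ x_{\sigma,f+1}(f+1)&=(1-\nu_0)(Gy_\sigma+\varepsilon_\sigma)+\nu_0v_{\sigma,0}(0)\qquad(\sigma>n),\\ x_{b,f+1}(f+1)&=H(Gy_b+\varepsilon_b+\chi_bc_b'\zeta)+\varepsilon_b^+,\end{aligned}\tag{12}$$

where $\zeta=\nu_0v+(\vartheta-\nu_0)z(0)$. Here $\varepsilon_\sigma$ is $v_{\sigma,t}(t)$ at the last delivery time $t\in[-r-1,-2]$, or zero if there is none. The term $\varepsilon_b^+$ is defined in the same way for $t\in F$. In particular, $G\varepsilon_\sigma=H\varepsilon_b^+=0$. Let

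$$R_b=\|H\varepsilon_b\|^2+\|\varepsilon_b^+\|^2,\qquad R_\sigma=\|(1-\nu_0)\varepsilon_\sigma\|^2+\|\nu_0v_{\sigma,0}(0)\|^2\quad(\sigma>n).$$

Apply (1) to the event of a delivery at a given gate and losses at all later gates of its segment. For every gate $j$ of segment $\sigma$, this gives

$$\|v_j\|^2\le CR_\sigma,\qquad\text{and hence}\qquad\|\varepsilon_\sigma\|^2\le CR_\sigma.\tag{13}$$

**Lemma 2.** A steady solution with all $e_\sigma=\mathcal O(1)$ satisfies

$$o_\sigma=\omega_0e_\sigma+R_\sigma+\mathcal O(\delta^2)\qquad(\sigma>n).\tag{14}$$

Suppose also that $R_\sigma=\mathcal O(\delta)$, $e_\sigma=e_0+\mathcal O(\sqrt\delta)$ and $\mathbb E|y_\sigma y_{\tilde\sigma}|=\mathcal O(\sqrt\delta)$ for all distinct $\sigma,\tilde\sigma>n$. Then, with $q_b=\mathbb E(GH\nu_0y_bv)$,

$$o_b=\omega_1e_b+R_b+2\chi_bc_b'q_b+\gamma|c_b|^2\chi_b^2e_0+\mathcal O\big(\delta^2+\sqrt\delta(\chi_b^2+R_b)\big).\tag{15}$$

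No bound on $\chi_b$ or $R_b$ is assumed.

*Proof:* The three terms in the second line of (12) have disjoint supports, so (11) gives (14). The third line gives

$$o_b=\omega_1e_b+R_b+2\chi_b\mathbb E\big(H(Gy_b+\varepsilon_b)c_b'\zeta\big)+\chi_b^2\|Hc_b'\zeta\|^2+\mathcal O(\delta^2).$$

Write $z(0)=Gy+\varepsilon$, where $y$ and $\varepsilon$ collect the lender variables. By (13), $\|v\|$ and $\|\varepsilon\|$ are $\mathcal O(\sqrt\delta)$. Thus (11) gives $\|Hc_b'\zeta\|^2=\gamma|c_b|^2e_0+\mathcal O(\sqrt\delta)$.

Since $G\varepsilon=0$ and $G\varepsilon_b=0$, the expectation in the cross term equals

$$c_b'q_b+\mathbb E\big(GH(\vartheta-\nu_0)y_bc_b'y\big)+\mathbb E\big(H\varepsilon_bc_b'(\nu_0v+(\vartheta-\nu_0)\varepsilon)\big).$$

The second summand is $\mathcal O(\delta^2)$, by (11) and the choice of $\vartheta$. The third is $\mathcal O(\sqrt{\delta R_b})$, by (13). The inequalities $2\chi_b\le1+\chi_b^2$ and $2\chi_b\sqrt{R_b}\le\chi_b^2+R_b$ now give (15). ∎

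We also need two algebraic identities. For a unit vector $\ell$, put

$$\psi_b^h=\bar gc_b+(g_h-\bar g)(c_b'\ell)\ell.$$

Because $\sum_h\pi_h(g_h-\bar g)=0$, whenever $\xi^1-\xi^0$ is a multiple of $\ell$ we have

$$\sum_h\pi_hg_hc_b'\xi^h=\sum_h\pi_h(\psi_b^h)'\xi^h,\qquad\sum_h\pi_h|\psi_b^h|^2=D_b(\ell).\tag{16}$$

### C. Proof of Proposition 2

We prove both assertions together. In the Gilbert case, $G=1$ forces $(\theta_t,\nu_t)=(2,0)$ for $-r-1\le t\le-2$. Since $d\le r$, the gains $K(0)$ and $K(-1)$ equal one fixed matrix on this event. We take $\tilde\ell$ from that matrix.

Add independent standard Gaussian white noises to the gate inputs. Since $\rho<1$, the series of responses to past noise converges in mean square to a stationary solution. The noise at the last gate of each segment makes every $e_\sigma$ positive. Rescale the rings so that $e_0=e_1=\dots=e_n=1$. This preserves the direction of $\tilde\ell$.

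*Step 1: the lender.* Sum (14), using $e_{\sigma^+}=a_\sigma^2o_\sigma$ and (8). We obtain

$$\|\nu_0v\|^2\le\sum_{\sigma>n}R_\sigma=\delta\lambda+\mathcal O(\delta^{3/2}).\tag{17}$$

Hence $e_{\sigma^+}=e_\sigma+\mathcal O(\delta)$, and so $e_\sigma=1+\mathcal O(\delta)$, for $\sigma>n$. By (8) and (13), the lender satisfies (10). Lemma 1 supplies the remaining hypothesis of Lemma 2.

*Step 2: the borrowers.* Since $o_b=a_b^{-2}$, equation (15) becomes

$$0=\delta\mu_b+R_b+2\chi_bc_b'q_b+\gamma|c_b|^2\chi_b^2+\mathcal O\big(\delta^{3/2}+\sqrt\delta(\chi_b^2+R_b)\big).$$

Here $|q_b|\le\|v\|=\mathcal O(\sqrt\delta)$. For large $Q$, the error $\mathcal O(\sqrt\delta(\chi_b^2+R_b))$ is at most half of $R_b+\gamma|c_b|^2\chi_b^2$. It follows that $R_b+\chi_b^2=\mathcal O(\delta)$. Completing the square in $\chi_b$ then gives

$$\delta\gamma\mu_b|c_b|^2\le(c_b'q_b)^2+\mathcal O(\delta^{3/2}).\tag{18}$$

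All rings now satisfy (10), so Lemma 1 applies to every pair of cells.

*Step 3: the size of the gain.* Let $\tilde x$ be the vector of all cell states. On $\{G=1\}$ we have $\nu_{-2}=0$, and therefore $m(-1)=0$. Consequently, on this event,

$$v=J\tilde x(0)+\nu_{-1}\,\ell\,L\tilde x(-1)+w,\tag{19}$$

for a deterministic matrix $J$ and row vector $L$. The factor $|\tilde\ell|$ is included in $L$. The noise $w$ at time $0$ is centered and independent of the channel and of all states up to time $0$.

Let $I_h$ be the indicator of $\{G=1,\nu_{-1}=h\}$. We claim that

$$\mathbb E\big(I_0\tilde x(0)\tilde x(0)'\big)\succeq\kappa I,\qquad\mathbb E\big(I_1\tilde x(-1)\tilde x(-1)'\big)\succeq\kappa I.\tag{20}$$

A segment has a bounded number of gates and $e_\sigma=1+\mathcal O(\delta)$. So (1) and (10) give $\|x_j\|\ge\kappa$ for every cell.

On $\{I_0=1\}$, all nominal multipliers at times $-r-1,\dots,-1$ are at least one. On $\{I_1=1\}$, the same holds at times $-r-1,\dots,-2$. Condition on $\mathcal F_{-r-1}$ and use (1) and (10) again. This bounds the diagonal entries in (20) below by a positive constant. The other entries are $\mathcal O(\sqrt\delta)$ by Lemma 1, and the dimension is $O(n^2)$. The claim follows.

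By (19), $\|I_0J\tilde x(0)\|\le\|v\|$, so $|J|=\mathcal O(\sqrt\delta)$. Also $\|I_1L\tilde x(-1)\|\le\|v\|+\|J\tilde x(0)\|$, so $|L|=\mathcal O(\sqrt\delta)$.

*Step 4: the cost of helping the borrowers.* Let

$$\xi_b^h=J_{(b,0)}+hL_{(b,-1)}\ell,$$

where subscripts select columns. By (12), $Gy_b=Gx_{b,0}(0)=Gx_{b,-1}(-1)$. Multiply (19) by $\phi Gy_b$, with $\phi$ as in (11). By Lemma 1 and Step 3, all other cells together contribute $\mathcal O(\delta)$ to the mean. Thus

$$\mathbb E(\phi Gy_bv)=\mathbb E\big(\phi G\,\xi_b^{\nu_{-1}}\big)+\mathcal O(\delta).\tag{21}$$

In particular, $q_b=\sum_h\pi_hg_h\xi_b^h+\mathcal O(\delta)$. Combining (16), (18) and the Cauchy–Schwarz inequality, and summing over $b$, we get

$$\delta\Phi(\ell)\le\sum_{b,h}\pi_h|\xi_b^h|^2+\mathcal O(\delta^{3/2}).\tag{22}$$

Put $v^\circ=G\sum_by_b\xi_b^{\nu_{-1}}$. By (11), (21) and Lemma 1, both $\mathbb E(\nu_0v'v^\circ)$ and $\|\nu_0v^\circ\|^2$ equal the sum in (22), up to $\mathcal O(\delta^{3/2})$. Expanding $\|\nu_0(v-v^\circ)\|^2\ge0$ shows that this sum is at most $\|\nu_0v\|^2+\mathcal O(\delta^{3/2})$. With (17), we conclude that

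$$\Phi(\ell)\le\lambda+\mathcal O(\sqrt\delta)\le\lambda+n^{-3}.\qquad∎$$

### D. Proof of Proposition 3

*Step 1: the feedback.* In both cases we use

$$v(k)=-\sum_b\chi_b\psi_b(k)x_{b,0}(k),\tag{23}$$

with $v_j=0$ at all other gates. The scalings $\chi_b$ are chosen below. The bounded vectors $\psi_b(k)$ will satisfy

$$\mathbb E\big(G\nu_0|\psi_b(0)|^2\big)=\mathbb E\big(GH\nu_0c_b'\psi_b(0)\big)=:D_b.\tag{24}$$

For the first assertion, take $\psi_b(k)=\psi_b^{\nu_{k-1}}$. By (16), equation (24) holds with $D_b=D_b(\ell)$. After the first time step, (23) is realized by the constant gain

$$u_m=-(g_1-g_0)\sum_b\chi_b(c_b'\ell)x_{b,-1},\qquad u^z=-z+\ell m-\sum_b\chi_b\psi_b^0x_{b,0}.$$

For the second assertion, take $u_m=0$ and $\psi_b(k)=g(\theta_{k-1})c_b$, where $g(i)=\mathbb E(H\mid\theta_{-1}=i,\nu_0=1)$. The Markov property gives (24). The conditional mean of $g(\theta_{-1})$ on $\{G=1,\nu_{-1}=h,\nu_0=1\}$ is $g_h$. So Jensen's inequality gives

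$$D_b\ge|c_b|^2\sum_h\pi_hg_h^2=(\alpha+\beta)|c_b|^2.$$

In either case, $\Psi:=\sum_b\gamma\mu_b|c_b|^2/D_b\le\lambda-n^{-3}$. Rescale the borrowers so that

$$\chi_b^2=(1+n^{-6})\,\delta\mu_b/D_b.$$

*Step 2: a steady solution.* Suppose that this closed loop has $\rho\ge1$. Multiply all $a_\sigma$ by $s\in[0,1]$. Assign level $t$ to cell $(\sigma,t)$ and level $0$ to the register. Every connection other than those through the $a_\sigma$ raises the level by one, so $\rho=0$ at $s=0$. By continuity, $\rho=1$ for some $s\in(0,1]$.

A linear map preserving a proper cone has an eigenvector in that cone for its spectral radius [17, Ch. 1]. Hence (4) has a nonzero positive semidefinite fixed point $(M_i)$ at this $s$. At a remote initial time $k_0$, let $x(k_0)$ be centered Gaussian with covariance $M_i/\mathbf p_i$ given $\theta_{k_0-1}=i$. This produces a steady solution.

If all $e_\sigma$ were zero, induction on the level would make the whole state vanish. We may therefore multiply the solution by a constant so that $\max_\sigma e_\sigma=1$.

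*Step 3: a contradiction.* Here $\varepsilon_\sigma=0$, $R_b=0$ and $\|v\|=\mathcal O(\sqrt\delta)$. By (8), (11) and (12),

$$e_{\sigma^+}=s^2a_\sigma^2o_\sigma=s^2e_\sigma+\mathcal O(\sqrt\delta).$$

Choosing $e_{\sigma^+}=1$ shows that $1-s=\mathcal O(\sqrt\delta)$. Thus $e_\sigma=e_0+\mathcal O(\sqrt\delta)$ for $\sigma>n$, and all rings satisfy (10). Both lemmas apply, since their proofs do not use (8). By Lemma 1, (11), (23) and (24),

$$\sum_{\sigma>n}R_\sigma=\sum_b\chi_b^2D_be_b+\mathcal O(\delta^{3/2}),\qquad c_b'q_b=-\chi_bD_be_b+\mathcal O(\delta).$$

Add (14) and (15) over all segments, and use $o_\sigma\ge a_\sigma^{-2}e_{\sigma^+}$ together with (8). The terms in $\omega_0$ and $\omega_1$ cancel. Dividing by $\delta$ leaves

$$\big(\lambda-(1+n^{-6})\Psi\big)e_0+n^{-6}\sum_b\mu_be_b\le\mathcal O(\sqrt\delta).$$

The coefficient of $e_0$ is at least $n^{-3}-n^{-4}$. Either $e_0\ge1/n$ or some $e_b=1$, so the left side is at least $n^{-8}$. This is impossible for large $Q$. ∎

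### E. Proofs of Theorems 1 and 2

For Theorem 2, take $r=d$, as Proposition 1 permits.

*The source problem.* One-in-three satisfiability without negated variables is NP-complete [16, problem LO4]. Add one common new variable to all clauses and encode truth values by signs. Up to a global sign change, the new variable equals $+1$. So the following problem is NP-hard: given a $0$–$1$ matrix $S$ with $n$ columns and four ones in each row, decide whether $S\mathbf s=0$ for some $\mathbf s\in\{\pm1\}^n$. Unused variables make $n$ as large as needed.

Compute the orthogonal projection $\Pi$ onto $\ker S$. Its $b$th column has squared norm $\Pi_{bb}$. A solution satisfies $1=|(\Pi\mathbf s)_b|\le\sqrt{n\Pi_{bb}}$. Instances with some $\Pi_{bb}<1/n$ can thus be rejected directly, and we assume that all $\Pi_{bb}\ge1/n$.

*The plant.* Put

$$\bar D_b=\alpha\Pi_{bb}+\beta/n,\qquad\mu_b=\frac{\bar D_b^2}{\gamma\Pi_{bb}},\qquad\lambda=\sum_b\bar D_b+2n^{-3}.$$

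Let $c_b$ be the $b$th column of $\Pi$, rounded to multiples of $\delta$. Obtain the $a_\sigma$ by rounding $(\omega_1-\delta\mu_b)^{-1/2}$ and $(\omega_0+\delta\lambda/n)^{-1/2}$ to multiples of $\delta^2$.

Since $\alpha\Pi_{bb}\le\bar D_b\le(\alpha+\beta)\Pi_{bb}$, condition (6) holds for large $n$. The errors in (8) are $O(\delta^2)$. The plant is computable in polynomial time, and its entries have polynomially bounded numerators and denominators. Moreover, $\gamma\mu_b/(\alpha+\beta)\le\bar D_b$, so Proposition 3 gives $\rho_1<1$ for every instance.

The identity $\bar D^2/D=2\bar D-D+(D-\bar D)^2/D$ gives, uniformly over unit vectors $\ell$,

$$\Phi(\ell)=\sum_b\bar D_b+\beta\big(1-|\Pi\ell|^2\big)+\beta^2\sum_b\frac{\big((\Pi\ell)_b^2-1/n\big)^2}{\alpha\Pi_{bb}+\beta(\Pi\ell)_b^2}+\mathcal O(\delta).\tag{25}$$

*Correctness.* If $\mathbf s$ is a solution, take $\ell=\mathbf s/\sqrt n$. Then (25) gives $\Phi(\ell)\le\lambda-n^{-3}$, so $\rho_{\rm c}<1$ by Proposition 3.

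Conversely, suppose that $\rho_{\rm c}<1$, or that $\rho_d<1$ in the Gilbert case. Proposition 2 gives a unit vector $\ell$ for which the last sum in (25), including its factor $\beta^2$, is at most $4n^{-3}$. Its denominators are at most $\alpha+\beta$. Hence

$$\big|n(\Pi\ell)_b^2-1\big|\le Cn^{-1/2}<\tfrac14\qquad\text{for all }b.\tag{26}$$

Let $\mathbf s$ be the sign vector of $\Pi\ell$. Every entry of $\mathbf s-\sqrt n\,\Pi\ell$ has modulus below $1/4$. Since $S\Pi=0$, every entry of the integer vector $S\mathbf s$ has modulus below one. Thus $S\mathbf s=0$.

*The gap.* Replacing $(A,B)$ with $(\varrho A,\varrho B)$ multiplies every decay rate by $\varrho^2$. Divide the state and input at each cell $(\sigma,t)$ by $\varrho^t$, and rescale $u_m$. The scaled plant then has the form (7) again, with each $a_\sigma$ multiplied by a power of $\varrho$ whose exponent lies between $0$ and $4n$.

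For $\varrho=1\pm\delta^2$, the errors in (8) are $\mathcal O(\delta^2)\le\delta^{3/2}$. All the conclusions above therefore hold for both scaled plants. It follows that $\rho_1<1-\delta^2$ always, and that $\rho_{\rm c}<1-\delta^2$ when a solution exists. When none exists, $\rho_{\rm c}>1+\delta^2$, and in the Gilbert case $\rho_d>1+\delta^2$. Finally, $\delta^2\ge n_x^{-2Q}$. ∎

### F. Proofs of Theorem 3 and Corollary 1

Use the plant of Appendix E with no clauses, so that $\Pi=I$. By Proposition 2 and (26), the block $\tilde\ell$ of a stabilizing constant gain has no zero entry. The case $\tilde\ell=0$ is excluded too, since Proposition 2 would then apply to a coordinate vector $\ell$.

The sign pattern of $\tilde\ell$ is therefore constant on each connected component of the stabilizing gains. For every $\mathbf s\in\{\pm1\}^n$, Appendix D gives a stabilizing gain with $\tilde\ell=\mathbf s/\sqrt n$. This proves Theorem 3.

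The first part of Corollary 1 follows from Proposition 1, Theorem 1 and Section III. For the second part, the losses are i.i.d. if $\hat\nu_1=\hat\nu_2$ or $\det P=0$, and only one state delivers packets if $\hat\nu_1\hat\nu_2=0$. Section III gives an LMI in these cases. Otherwise, (9) shows that the losses are not i.i.d., and the first part applies. ∎
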